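# The Approximation Threshold of Fair Risk Scoring with Many Groups Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scores are often required to be calibrated within each protected group and balanced across groups. Kleinberg, Mullainathan and Raghavan showed that, short of perfect prediction, this is possible only when the groups share a base rate. They asked whether a fair score of minimum loss can then be found in polynomial time. We determine the approximability of this problem when the number of groups is part of the input. A score with two values, computed by one linear program, has at most twice the minimum loss, and we prove that achieving any smaller constant factor is NP-hard. The variance explained by the best fair score is NP-hard to approximate within any constant factor. Additive error behaves differently: for any number of groups, we find an exactly fair score whose loss is within ε of the minimum, in time polynomial in the input size and 1/ε. All of these results come from studying the feasible region of the variances that a randomized representation can explain in the different groups.

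## 1 Introduction

Many decisions about people rest on an estimated probability of some outcome. Two requirements on such a score are common. *Calibration within groups* asks that a given score mean the same thing in every group. *Balance* asks that people with the same outcome receive the same average score in every group. Kleinberg et al. (2017) proved that both can hold only if prediction is perfect or the base rates are equal.

With equal base rates the constant score is fair, and the question becomes how accurate a fair score can be. Kleinberg et al. (2017, Section 4) showed that deciding whether a non-constant *deterministic* fair score exists is NP-complete. For randomized scores, they left open whether one of minimum loss can be found in polynomial time. They work with two groups and note that their definitions extend to more. We study the problem for an arbitrary number of groups, as is needed when attributes are intersected or a score is shared by many sites.

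Our approach comes from the analysis of invariant representations by Zhao et al. (2022). They describe a representation $Z$ by quantities such as $\operatorname{Var}\mathbb E[Y\mid Z]$, enclose the feasible region of these quantities in a convex relaxation, and return from the relaxation to a representation by randomizing. Fair scores form the diagonal of a feasible region of this kind. Here the relaxation has a gap, and we show that this gap is exactly the limit of efficient computation.

### 1.1 Our Contributions

Throughout, calibration and balance hold exactly.

- We show that the approximation threshold of the minimum loss is 2. A two-valued score achieves this factor (Theorem 4.1), and the factor $2-\varepsilon$ is NP-hard for every $\varepsilon>0$ (Theorem 4.2). So the question of Kleinberg et al. has a negative answer for many groups, unless P = NP.
- We show that the largest improvement over the constant score is NP-hard to approximate within any constant factor (Theorem 4.3).
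- We give a fully polynomial additive approximation scheme for any number of groups, with no regularity assumption (Theorem 5.1). By Theorem 4.2, its dependence on $1/\varepsilon$ cannot be made polylogarithmic unless P = NP.

Our hard instances have a growing number of groups and a very small optimal value. Section 5.3 shows that both properties are necessary.

### 1.2 Related Work

The closest work is Section 4 of Kleinberg et al. (2017), which also shows that calibrated scores can be mixed. Its hardness result relies on forbidding randomization. Pleiss et al. (2017) equalize error rates while preserving calibration by randomly withholding predictions from one group, which requires observing the group. Reich and Vijaykumar (2021) combine calibrated scores with equal error rates for the induced decisions. Benger and Ligett (2026) compute optimal group-aware binary decisions under sufficiency. To our knowledge, no approximation threshold has been published for the problem studied here.

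Hébert-Johnson et al. (2018) and Kearns et al. (2018) study approximate fairness for large families of groups. Their computational barriers come from searching an implicitly described family. Our groups are listed explicitly, and the distribution is known.

We borrow several tools. Our relaxation is an equalized-odds linear program, as in Hardt et al. (2016). Our reductions start from membership in the correlation polytope (Pitowsky, 1991). They use geometric weights to pack many integrality constraints into one nonconvex constraint, an idea of Pardalos and Vavasis (1991) and Matsui (1996). Babichenko et al. (2021) solve constrained information design on a grid of posteriors, and meet the constraints exactly under a Slater-type assumption. The main step of our scheme is to prove such a condition, with a margin that does not depend on the number of groups.

## 2 Preliminaries

An individual has a feature $X\in[n]$, a group $A\in[k]$ and a label $Y\in\{0,1\}$. An instance consists of rational numbers, written in binary,
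$$N_{ai}=\Pr(X=i\mid A=a),\qquad p_i=\Pr(Y=1\mid X=i,A=a).$$
As in Kleinberg et al. (2017), the *risk* $p_i$ does not depend on $a$. Products and quotients of vectors are taken coordinatewise, and a scalar also denotes the corresponding constant vector. We assume equal base rates, $Np=\mu$ with $\mu\in(0,1)$, so $\operatorname{Var}(Y)=\mu(1-\mu)$ in every group.

An *assignment* is a finite family of *bins* $(x_z,v_z)$ with $x_z\in\mathbb R^n_{\ge0}$, $v_z\in[0,1]$ and $\sum_zx_z=1$. It defines a randomized representation $Z$ by $\Pr(Z=z\mid X=i,A,Y)=x_{zi}$, and a score $S=v_Z$. The assignment is *fair* if it satisfies two conditions.

1. (Calibration) $\mathbb E[Y\mid Z,A]=S$.
2. (Balance) Neither $\mathbb E[S\mid Y=0,A=a]$ nor $\mathbb E[S\mid Y=1,A=a]$ depends on $a$.

The *loss* of a fair assignment is $L=\mathbb E(Y-S)^2$, and $L^*$ is its infimum. Kleinberg et al. use $\mathbb E|Y-S|$, which equals $2L$ under calibration, so the approximation factors are the same.

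### 2.1 Motivating Examples

**Example 2.1 (A shared score).** Several hospitals have the same prevalence of a condition but different mixes of patients. They want one scoring rule that is calibrated at every hospital and equally informative at each.

**Example 2.2 (Overlapping groups).** If the groups are subsets of the feature space, let each row of $N$ be the distribution of $X$ within one subset. Our algorithms use only $N$ and $p$, so they apply when the subsets overlap.

## 3 Feasible Region for Calibration & Balance

For a calibrated assignment, the variance explained in group $a$ is
$$V_a:=\operatorname{Var}\big(\mathbb E[Y\mid Z,A]\mid A=a\big)=\operatorname{Var}(S\mid A=a).$$
The *feasible region* is the set of attainable vectors $(V_1,\dots,V_k)$. To describe it, define the *residual* of a bin and the *mean score* of an assignment by
$$y_z:=(p-v_z)x_z,\qquad s:=\sum_zv_zx_z=p-\sum_zy_z.$$

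**Lemma 3.1.** *An assignment is calibrated if and only if $y_z\in\ker N$ for all $z$. In that case*
$$Ns=\mu,\qquad (V_1,\dots,V_k)=N\big((p-\mu)s\big).\tag{1}$$
*A calibrated assignment is fair if and only if all $V_a$ equal a common value $V$, and then $L=\operatorname{Var}(Y)-V$.*

We call $V$ the *value* of the assignment and write $V^*=\operatorname{Var}(Y)-L^*$.

A *partial assignment* is a finite family of bins with residuals in $\ker N$ whose *load* $\sum_zx_z$ is at most 1. We *complete* it by giving the unused part of each feature $i$ the score $p_i$. The added bins have zero residual. By (1), the resulting point of the feasible region is therefore an affine function of the total residual $\sum_zy_z$. A partial assignment is called fair if its completion is fair.

We can randomize between two partial assignments by scaling their bins by $1-\theta$ and $\theta$. This averages both the loads and the total residuals. Hence the feasible region is convex, and mixtures of fair partial assignments are fair.

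## 4 Multiplicative Approximation

### 4.1 A Linear Relaxation and a Two-Valued Score

Keeping only the conditions (1) on the mean score gives the linear program
$$\Lambda:=\max\big\{V:\ s\in[0,1]^n,\ Ns=\mu,\ N((p-\mu)s)=V\big\}.\tag{2}$$
To turn a solution $s$ into a representation, we draw $Z\sim\operatorname{Bernoulli}(s_X)$.

**Theorem 4.1.** *For every instance,*
$$\frac{\Lambda^2}{\operatorname{Var}(Y)}\le V^*\le\Lambda\le\operatorname{Var}(Y).$$
*The lower bound is attained by a fair assignment with two bins, computable in polynomial time. Its loss is at most $\big(1+\Lambda/\operatorname{Var}(Y)\big)L^*\le2L^*$.*

Two extreme cases serve as a check. If every risk is 0 or 1, then $s=p$ is feasible and both bounds equal $\operatorname{Var}(Y)$. If some group contains only features of risk $\mu$, then $\Lambda=0$ and only the constant score is fair.

### 4.2 Can These Bounds Be Improved?

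A score with many values can be nearly twice as accurate as this two-valued score. However, it is NP-hard to tell when this happens.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$. Given an instance and a rational $\ell>0$, it is NP-hard to distinguish $L^*\le\ell$ from $L^*\ge(2-\varepsilon)\ell$. This holds even when $\mu=1/2$ and the risks take six distinct values.*

Theorem 4.1 shows that $V^*>0$ exactly when $\Lambda>0$, so positivity of $V^*$ is easy to test. Its order of magnitude is hard to find.

**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$. Given an instance and a rational $\Lambda_0>0$, it is NP-hard to distinguish $V^*\ge\Lambda_0$ from $V^*\le\varepsilon\Lambda_0$.*

Both reductions start from a list of proposed pairwise moments of $m$ bits. We choose $\ker N$ so that the residual of a bin encodes such a list. Two bottleneck features have just enough mass for an assignment in which every bin encodes an actual bit string. Balance forces the bins to add up to a multiple of the proposed moments. If these moments belong to a distribution, the relaxation (2) can be attained. If they do not, almost all of the bottleneck mass must receive extreme scores, and in Theorem 4.2 this doubles the loss. Appendix B gives the proofs.

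## 5 Additive Approximation

Once the scores are restricted to a finite set $\mathcal G$, the problem becomes a linear program:
$$\max\Big\{V:\ x_v\ge0,\ N((p-v)x_v)=0\ \ (v\in\mathcal G),\quad \sum_vx_v=1,\quad N\Big((p-\mu)\sum_vvx_v\Big)=V\Big\}.\tag{3}$$
It is not clear that a small grid supports any good solution, since rounding one score breaks up to $k$ calibration equations.

We round the score of each bin while keeping its residual fixed. This preserves every fairness equation, but it may raise the load above 1. We therefore need a fair partial assignment that leaves part of *every* feature unused.

### 5.1 A Fair Assignment with Spare Capacity

**Lemma 5.1.** *If $\Lambda>0$, there is a fair partial assignment whose load is at most*
$$1-\frac{\Lambda^2}{576(n+1)^2}$$
*in every coordinate.*

The margin involves neither $k$ nor the conditioning of $N$. It comes from strict convexity. A fixed residual $y$ placed at score $v$ has load $y/(p-v)$, so moving residual from two scores to their midpoint frees mass in all features at once.

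### 5.2 The Approximation Scheme

The points $0,1,p_1,\dots,p_n$ cut $[0,1]$ into at most $n+1$ intervals. Divide each into $M$ equal parts, where $M$ is the least even integer with $M\ge1152(n+1)^2/\varepsilon^2$. Let $\mathcal G$ consist of all the resulting endpoints together with $\mu$.

**Theorem 5.1.** *For every instance and every $\varepsilon\in(0,1)$, an optimal solution of (3) is a fair assignment with loss at most $L^*+\varepsilon$. Since $|\mathcal G|=O(n^3/\varepsilon^2)$, it can be computed in time polynomial in the input size and $1/\varepsilon$.*

### 5.3 Application: What Hard Instances Must Look Like

By Theorem 5.1, any fixed factor above 1 is achievable in polynomial time when $L^*$ is at least inverse polynomial. So the loss in Theorem 4.2 has to be very small. The same rounding argument shows that the number of groups has to grow.

**Proposition 5.1.** *For fixed $k$, the guarantee of Theorem 5.1 can be met in time polynomial in the input size and $\log(1/\varepsilon)$.*

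Indeed, $L^*\ge\operatorname{Var}(Y)-\Lambda$, and this rational number has polynomial size. If it is zero, the two-bin assignment is optimal. Otherwise Proposition 5.1 achieves any factor above 1.

## 6 Conclusion

For an arbitrary number of groups, the minimum loss of a calibrated and balanced score can be approximated within a factor of two, and within no smaller constant factor unless P = NP. Additive error $\varepsilon$ is achievable at cost polynomial in $1/\varepsilon$ without relaxing fairness.

Two questions remain. For a fixed number of groups we compute the optimum to arbitrary precision, but we do not decide exact comparisons such as $L^*\le\ell$. Also, our additive scheme uses the assumption that the risk of a feature is the same in every group. We do not know whether such a scheme exists without it.

## References

- Y. Babichenko, I. Talgam-Cohen, and K. Zabarnyi. Bayesian persuasion under ex ante and ex post constraints. *AAAI*, 2021.
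- E. Benger and K. Ligett. Fair decisions from calibrated scores: Achieving optimal classification while satisfying sufficiency. arXiv:2602.07285, 2026.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. *ICML*, 2018.
- J. Kleinberg, S. Mullainathan, and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.
- T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9, 1996.
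- P. Pardalos and S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1, 1991.
- I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 50, 1991.
- G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg, and K. Weinberger. On fairness and calibration. *NeurIPS*, 2017.
- C. L. Reich and S. Vijaykumar. A possibility in algorithmic fairness: Can calibration and equal error rates be reconciled? *FORC*, 2021.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- H. Zhao, C. Dan, B. Aragam, T. Jaakkola, G. Gordon, and P. Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. *JMLR*, 23, 2022.

## Appendix A. Proof for the Feasible Region (Section 3)

**Proof of Lemma 3.1.** We have $(Ny_z)_a=\mathbb E[(Y-v_z)\mathbf 1\{Z=z\}\mid A=a]$, which gives the first claim.

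Assume calibration, and write $\mathbb E_a$ for expectation in group $a$. Then
$$(Ns)_a=\mathbb E_aS=\mu,\qquad (N(ps))_a=\mathbb E_a[YS]=\mathbb E_aS^2=\mu^2+V_a.$$
This proves (1). It also gives
$$\mathbb E_a[S\mid Y=1]=\mu+\frac{V_a}{\mu},\qquad \mathbb E_a[S\mid Y=0]=\mu-\frac{V_a}{1-\mu},$$
so balance is equivalent to equality of the $V_a$. Finally, $\mathbb E_a(Y-S)^2=\operatorname{Var}(Y)-V_a$ by the law of total variance. ∎

## Appendix B. Proofs for Multiplicative Approximation (Section 4)

### B.1 Proof of Theorem 4.1

By Lemma 3.1, the mean score of any fair assignment is feasible for (2). Hence $0\le V^*\le\Lambda$. For an optimal $s$,
$$Ns=\mu,\qquad N(ps)=\mu^2+\Lambda,\qquad N(p(1-s))=\operatorname{Var}(Y)-\Lambda.$$
The last identity gives $\Lambda\le\operatorname{Var}(Y)$. The identities also show that the two bins
$$\Big(s,\ \mu+\frac\Lambda\mu\Big),\qquad\Big(1-s,\ \mu-\frac\Lambda{1-\mu}\Big)$$
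are calibrated and have masses $\mu$ and $1-\mu$ in every group. They therefore form a fair assignment of value
$$\frac{\Lambda^2}{\mu}+\frac{\Lambda^2}{1-\mu}=\frac{\Lambda^2}{\operatorname{Var}(Y)}.$$
Its loss is $(\operatorname{Var}(Y)-\Lambda)(1+\Lambda/\operatorname{Var}(Y))$, and $\operatorname{Var}(Y)-\Lambda\le L^*$. ∎

### B.2 Pairwise Moments

In the rest of Appendix B, $O(\cdot)$ hides only absolute constants. For vectors it bounds every coordinate.

Let $m\ge2$, and let $\mathcal P$ be the space of functions of degree at most two on $\{0,1\}^m$. A *cell* is the indicator that two given distinct bits take two given values. The cells span $\mathcal P$.

A linear functional $\xi$ on $\mathcal P$ is *locally consistent* if $\xi(1)=1$ and $\xi$ is nonnegative on cells. It is *realizable* if it is the expectation under a distribution on $\{0,1\}^m$.

**Lemma B.1** (Pitowsky, 1991). *It is NP-hard to decide whether a rational, locally consistent functional $\bar\xi$ is realizable.*

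*Proof.* We include a short reduction from 3-coloring. Take one bit for each vertex–color pair, $h$ bits in all, and an extra bit $\sigma_0$. Two color bits *conflict* if they belong to the same vertex, or if they give adjacent vertices the same color. With $\beta=1/(h^2+1)$, prescribe
$$\bar\xi(\sigma_0)=\beta,\qquad\bar\xi(\sigma_0\sigma_i)=\beta/3,\qquad\bar\xi(\sigma_i)=h\beta.$$
For distinct color bits, let $\bar\xi(\sigma_i\sigma_j)$ be 0 if they conflict and $\beta$ otherwise.

In any realization, conditionally on $\sigma_0=1$, the color bits almost surely form a proper coloring. Conversely, given a proper coloring, put mass $\beta$ on it with $\sigma_0=1$ and uniformly permuted colors. Raise the pair moments to their targets using strings with two ones. Then raise the first moments using strings with a single one. This uses total mass at most $\beta+h^2\beta=1$, and the rest goes on the zero string.

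Local consistency is necessary for realizability and can be checked directly, so we may assume it. ∎

Define
$$r(\sigma):=\frac13+3^{-m-1}\sum_{i=1}^m3^{i-1}\sigma_i\in\Big[\frac13,\frac12\Big].$$
For locally consistent $\xi$, write $C_{ij}=\xi(\sigma_i\sigma_j)-\xi(\sigma_i)\xi(\sigma_j)$ and $D(\xi)=\xi(r^2)-\xi(r)^2$.

**Lemma B.2.** *If $\xi$ is locally consistent, then $\xi(r)\in[1/3,1/2]$ and*
$$D(\xi)\ge9^{-m-1}\sum_iC_{ii},\qquad 0\le\xi(r^2)\le\tfrac14,\qquad 0\le\xi((1-r)^2)\le\tfrac7{12}.$$

*Proof.* The functional $\xi$ defines a probability distribution on each pair of bits. So $\xi(\sigma_i)\in[0,1]$, which gives the range of $\xi(r)$.

The covariance of two bits is the variance of the first times a difference of two conditional probabilities. Hence $|C_{ij}|\le C_{ii}$, and
$$9^{m+1}D(\xi)\ge\sum_i3^{i-1}\Big(3^{i-1}-2\sum_{j<i}3^{j-1}\Big)C_{ii}=\sum_i3^{i-1}C_{ii}.$$
In particular $D(\xi)\ge0$, so both second moments are nonnegative.

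The polynomial $r^2$ has nonnegative coefficients summing to at most $1/4$, and $\xi$ is at most 1 on each monomial. So $\xi(r^2)\le1/4$, and $\xi((1-r)^2)\le1-2/3+1/4=7/12$. ∎

### B.3 The Gadget

Fix a rational, locally consistent $\bar\xi$ and put $\bar r=\bar\xi(r)$. Let $\Phi$ consist of the cells together with $r^2$ and $(1-r)^2$. The table defines the gadget features, their risks, and a linear map $g$ from functionals to vectors.

| Feature | Risk | Coordinate of $g(\xi)$ |
|---|---|---|
| $\varphi^-$, for each $\varphi\in\Phi$ | $0$ | $-\xi(\varphi)/4$ |
| $\varphi^+$, for each $\varphi\in\Phi$ | $1$ | $\xi(\varphi)/4$ |
| first bottleneck | $1/4$ | $-\xi(r^2)/(2\bar r)$ |
| second bottleneck | $3/4$ | $\xi((1-r)^2)/(2(1-\bar r))$ |

The map $g$ is injective because the cells span $\mathcal P$. By Lemma B.2, $\|g(\xi)\|_\infty\le1$ for every locally consistent $\xi$, and the vector
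$$c:=p-g(\bar\xi)$$
has entries in $[0,1]$.

**Lemma B.3.** *If $\bar\xi$ is realizable, there are bins with load at most 1 whose residuals lie in the image of $g$ and sum to $g(\bar\xi)$.*

*Proof.* Write $\bar\xi=\sum_\sigma\omega_\sigma e_\sigma$, where $e_\sigma$ is evaluation at $\sigma$ and $\omega$ is a distribution. Take
$$v_\sigma=\frac14+\frac{r(\sigma)}2\in\Big[\frac5{12},\frac12\Big],\qquad x_\sigma=\frac{\omega_\sigma\,g(e_\sigma)}{p-v_\sigma}\ge0.$$
At each feature $\varphi^\pm$, the entry of $x_\sigma$ is at most $\omega_\sigma$. At the bottlenecks, the entries are $\omega_\sigma r(\sigma)/\bar r$ and $\omega_\sigma(1-r(\sigma))/(1-\bar r)$. Each of these sums to 1 over $\sigma$. ∎

The converse tolerates small errors.

**Lemma B.4.** *There is an integer $\Gamma\ge1$, computable from $\bar\xi$ in polynomial time, with the following property. Suppose that $\bar\xi$ is not realizable. Let finitely many bins $(x_z,v_z)$ on the gadget features, functionals $\xi_z$, and numbers $\tau\in\mathbb R$ and $\kappa\ge0$ satisfy:*

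1. *$\sum_z\|(p-v_z)x_z-g(\xi_z)\|_\infty\le\kappa$;*
2. *$|\sum_z\xi_z(\varphi)-\tau\bar\xi(\varphi)|\le\kappa$ for every cell $\varphi$;*
3. *the load of each bottleneck is at most $\tau+\kappa$.*

*Then $\tau\le\Gamma\kappa$.*

*Proof.* We may assume $\tau>0$.

*Step 1: restoring local consistency.* Let $\kappa_z$ be the $z$-th summand in condition 1. The residual at $\varphi^+$ is nonnegative, so $\xi_z(\varphi)\ge-4\kappa_z$. Add $16\kappa_z$ times the uniform expectation to $\xi_z$. The result is nonnegative on cells, so it equals $\omega_z\hat\xi_z$ for some $\omega_z\ge0$ and some locally consistent $\hat\xi_z$. For the new functionals, the $z$-th summand in condition 1 is $O(\kappa_z)$, and the error in condition 2 is $O(\kappa)$. Since the constant 1 is a sum of four cells,
$$\sum_z\omega_z=\tau+O(\kappa).\tag{4}$$

*Step 2: the load of one bin.* Fix $z$, and put $\lambda=2v_z-1/2$, $\hat r=\hat\xi_z(r)$ and $D_z=D(\hat\xi_z)$. Let $B_1$ and $B_2$ be the two bottleneck entries of $x_z$, multiplied by $\bar r$ and $1-\bar r$ respectively. The bottleneck coordinates of the residual give
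$$\lambda B_1=\omega_z(\hat r^2+D_z)+O(\kappa_z),\qquad(1-\lambda)B_2=\omega_z((1-\hat r)^2+D_z)+O(\kappa_z).$$
We claim that
$$B_1+B_2\ge\omega_z(1+4D_z)-O(\kappa_z).\tag{5}$$

- If $\lambda\in[1/10,9/10]$, divide the two equations by $\lambda$ and $1-\lambda$ and add them. Then use $\hat r^2/\lambda+(1-\hat r)^2/(1-\lambda)\ge1$ and $1/\lambda+1/(1-\lambda)\ge4$.
- If $\lambda<1/10$, use $B_1\ge10\lambda B_1$ and $\hat r^2\ge1/9$.
- If $\lambda>9/10$, use $B_2\ge10(1-\lambda)B_2$ and $(1-\hat r)^2\ge1/4$.

Now sum (5) over $z$. By condition 3, the left side sums to at most $\tau+\kappa$. With (4), this gives $\sum_z\omega_zD_z=O(\kappa)$.

*Step 3: rounding to bit strings.* Let $\sigma^z$ be obtained by rounding each $\hat\xi_z(\sigma_i)$ to a nearest bit. Under the distribution that $\hat\xi_z$ defines on bits $i$ and $j$, the probability of disagreeing with $\sigma^z$ is at most $2C_{ii}+2C_{jj}$. By Lemma B.2, this is $O(9^mD_z)$. Hence, for every cell $\varphi$,
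$$\sum_z\omega_z\varphi(\sigma^z)=\tau\bar\xi(\varphi)+O(9^m\kappa).$$

Since $\bar\xi$ is not realizable, Farkas' lemma gives a linear combination of cells $f=\sum_\varphi f_\varphi\varphi$ with $f\ge0$ on $\{0,1\}^m$ and $\bar\xi(f)\le-1$. A feasible rational system of linear inequalities has a solution of size polynomial in the size of its largest inequality (Schrijver, 1986, Chapter 10). So we may take $\sum_\varphi|f_\varphi|\le2^T$, where $T$ is a fixed polynomial in the size of $\bar\xi$. Then
$$0\le\sum_z\omega_zf(\sigma^z)\le-\tau+O(9^m2^T\kappa).$$
Take $\Gamma$ to be a sufficiently large constant multiple of $9^m2^T$. ∎

### B.4 From the Gadget to an Instance

The coordinates $\varphi^+$ and $\varphi^-$ of $g(\xi)$ are opposite, so the image of $g$ contains no nonzero nonnegative vector. By Stiemke's theorem of the alternative, some strictly positive probability vector $\pi^0$ on the gadget features is orthogonal to that image. Linear programming finds a rational one. Put $\bar p=\langle\pi^0,p\rangle$.

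Add four *anchor* features with distinct risks. Extend $g$ by zero, so that $c=p$ on the anchors. Let $\pi$ be a strictly positive rational probability vector that is proportional to $\pi^0$ on the gadget. The two reductions differ only in their choice of the anchor risks and of $\pi$. Define
$$\mu=\langle\pi,p\rangle,\qquad\ell=\langle\pi,p(1-c)\rangle,\qquad\Lambda_0=\mu(1-\mu)-\ell,$$
$$K=\operatorname{im}g\oplus\operatorname{span}\{\,p-\mu,\ \ p(1-c)-\ell\,\}.$$
The sum is direct because, on the anchors, the last two vectors are polynomials in $p$ of degrees one and two.

By construction $\pi\perp K$. In particular $\langle\pi,c\rangle=\mu$, and hence $\Lambda_0=\langle\pi,(p-\mu)(c-\mu)\rangle$.

Choose a rational basis $\{u_j\}$ of $K^\perp$, scaled so that each $\pi+u_j$ is strictly positive. Let the rows of $N$ be $\pi$ and the normalizations of the vectors $\pi+u_j$. Then $\ker N=K$. Every group has base rate $\mu$, because $p-\mu\in K$.

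**Lemma B.5.** *If $\bar\xi$ is realizable, some fair assignment has loss $\ell$ and value $\Lambda_0>0$. Whether or not $\bar\xi$ is realizable, every fair assignment satisfies, for some $\alpha\in\mathbb R$,*
$$\sum_zy_z=(1-\alpha)g(\bar\xi)+\alpha(p-\mu),\qquad s=(1-\alpha)c+\alpha\mu.\tag{6}$$
*Its value is $(1-\alpha)\Lambda_0$ and its loss is $\ell+\alpha\Lambda_0$.*

*Proof.* By Lemma 3.1, a calibrated assignment is fair exactly when $ps$ belongs to
$$W:=K+\operatorname{span}\{1\}=\operatorname{im}g+\operatorname{span}\{1,p,pc\}.$$
If $\bar\xi$ is realizable, complete the bins of Lemma B.3. This gives a calibrated assignment with $s=c$, which is therefore fair and has value $\Lambda_0$. The value is positive because the anchors receive distinct scores.

Now take any fair assignment and put $w=c-s=\sum_zy_z-g(\bar\xi)$. Then $w\in K$ and $pw\in W$, so we can write
$$w=g(\xi)+\alpha(p-\mu)+b\,(p(1-c)-\ell),\qquad pw=g(\xi')+\beta_0+\beta_1p+\beta_2pc.$$
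On the anchors, the second equation says that two polynomials in $p$ of degree at most three agree at four points. Comparing coefficients gives $b=0$, $\beta_0=0$, $\beta_1=-\alpha\mu$ and $\beta_2=\alpha$.

On all features, that equation now reads
$$p\,g(\xi+\alpha\bar\xi)=g(\xi').$$
The features $\varphi^-$ force $\xi'=0$, and the features $\varphi^+$ then force $\xi=-\alpha\bar\xi$. This proves (6). The value and the loss follow from Lemma 3.1. ∎

In both reductions, we let $\delta=\varepsilon/(C\Gamma)\le1/10$ for a large absolute constant $C$, with $\varepsilon$ rational, and we put $\eta=\delta^2/4$. All numbers then have polynomial size.

### B.5 Proof of Theorem 4.2

Give the gadget the weights $\eta\pi^0$, and choose the anchors as follows.

| Risk | $0$ | $\delta$ | $1-\delta$ | $1$ |
|---|---|---|---|---|
| Weight in $\pi$ | $\frac12-\eta(2-\bar p)$ | $\eta$ | $\eta$ | $\frac12-\eta(1+\bar p)$ |

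Then $\mu=1/2$ and $0<\ell\le\delta^2$. If $\bar\xi$ is realizable, Lemma B.5 gives $L^*\le\ell$.

Suppose that $\bar\xi$ is not realizable. It suffices to consider a fair assignment with $L\le2\ell$. Since $\Lambda_0=1/4-\ell\ge1/8$, its parameter in (6) satisfies $\alpha\le8\delta^2$. Decompose each residual as
$$y_z=g(\xi_z)+b_z\,(p(1-c)-\ell)+\gamma_z\,(p-\tfrac12).$$
By (6),
$$\sum_z\xi_z=(1-\alpha)\bar\xi,\qquad\sum_zb_z=0,\qquad\sum_z\gamma_z=\alpha.$$

Every residual is nonpositive at the anchor of risk 0 and nonnegative at the anchor of risk 1. These two conditions give
$$\gamma_z\ge2\ell|b_z|,\qquad\text{and hence}\qquad\|y_z-g(\xi_z)-b_z\,p(1-c)\|_\infty\le\gamma_z.\tag{7}$$
Call a bin *low* if $v_z<\delta$, *high* if $v_z>1-\delta$, and *middle* otherwise.

*Middle bins.* The residual of a middle bin is nonpositive at the anchor $\delta$ and nonnegative at the anchor $1-\delta$. At both anchors, $p(1-c)=\delta(1-\delta)$. So (7) gives $|b_z|\le2\gamma_z/\delta$, and therefore
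$$\sum_{\rm middle}|b_z|\le16\delta,\qquad\sum_{\rm middle}\|y_z-g(\xi_z)\|_\infty=O(\delta).\tag{8}$$
Put $t=\sum_{\rm low}b_z$. Then $\sum_{\rm high}b_z$ is within $16\delta$ of $-t$.

*Low bins.* Let $x_{\rm lo}$ and $\xi_{\rm lo}$ be the sums of $x_z$ and $\xi_z$ over the low bins. Their residuals sum to $p\,x_{\rm lo}+O(\delta)$, so (7) gives
$$p\,x_{\rm lo}=g(\xi_{\rm lo})+t\,p(1-c)+O(\delta).$$
The features $\varphi^-$ show that $\xi_{\rm lo}(\varphi)=O(\delta)$ for all $\varphi\in\Phi$. Thus $g(\xi_{\rm lo})=O(\delta)$, and at the bottlenecks $x_{\rm lo}=t(1-c)+O(\delta)$.

*High bins.* Define $x_{\rm hi}$ and $\xi_{\rm hi}$ in the same way. Using $p(1-c)=g(\bar\xi)+(1-p)c$, we obtain
$$-(1-p)\,x_{\rm hi}=g(\xi_{\rm hi}-t\bar\xi)-t(1-p)c+O(\delta).$$
The features $\varphi^+$ show that $\xi_{\rm hi}(\varphi)=t\bar\xi(\varphi)+O(\delta)$ for all $\varphi\in\Phi$. At the bottlenecks, it follows that $x_{\rm hi}=tc+O(\delta)$.

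*Combining the three cases.* The middle bins have load $1-t+O(\delta)$ at each bottleneck. Their functionals sum to $(1-t)\bar\xi+O(\delta)$ on every cell. Together with (8), these are the hypotheses of Lemma B.4 with $\tau=1-t$ and $\kappa=O(\delta)$. Hence $t\ge1-O(\Gamma\delta)$.

By (7), $\alpha\ge2\ell\sum_z|b_z|\ge4\ell(t-8\delta)$. Therefore
$$L=\ell+\alpha\big(\tfrac14-\ell\big)\ge\ell+\ell(t-8\delta)(1-4\ell)\ge\big(2-O(\Gamma\delta)\big)\ell.$$
For $C$ large enough, this is at least $(2-\varepsilon)\ell$. The theorem follows from Lemma B.1. ∎

### B.6 Proof of Theorem 4.3

Give the gadget the weights $\eta\pi^0$, and choose the anchors as follows.

| Risk | $0$ | $\delta$ | $2\delta$ | $3\delta$ |
|---|---|---|---|---|
| Weight in $\pi$ | $\eta(\bar p+2\delta)/\delta$ | the remainder | $\eta$ | $\eta$ |

Then $\mu=\delta$ and $\Lambda_0=\langle\pi,(p-\mu)(c-\mu)\rangle<2\eta<\delta^2$.

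If $\bar\xi$ is realizable, Lemma B.5 gives $V^*\ge\Lambda_0>0$. So if $\Lambda_0\le0$, the reduction may output a fixed negative instance. Assume now that $\Lambda_0>0$ and that $\bar\xi$ is not realizable.

Take any fair assignment. Its parameter in (6) satisfies $\alpha\ge0$, because $s\ge0$ at the anchor of risk 0. It satisfies $\alpha\le1$, because the value is nonnegative.

The vector $(p-\mu)(c-\mu)-\Lambda_0$ lies in $W$ and is orthogonal to $\pi$, so it lies in $K$. It has degree two on the anchors, so it can replace $p(1-c)-\ell$ in the definition of $K$. Write
$$y_z=g(\xi_z)+b_z\big((p-\mu)(c-\mu)-\Lambda_0\big)+\gamma_z(p-\mu).$$
If $v_z\ge2\delta$, the residual is nonpositive at the anchors $0$, $\delta$ and $2\delta$. That is,
$$-b_z\Lambda_0\le0,\qquad b_z(\delta^2-\Lambda_0)\pm\gamma_z\delta\le0.$$
These inequalities force $b_z=\gamma_z=0$, so $y_z=g(\xi_z)$.

Let $x_{\rm lo}$ and $\xi_{\rm lo}$ be the sums over the bins with $v_z<2\delta$. By (6), their residuals sum to $g(\xi_{\rm lo})+\alpha(p-\mu)$. Hence
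$$p\,x_{\rm lo}=g(\xi_{\rm lo})+\alpha p+O(\delta).$$
As before, the features $\varphi^-$ give $\xi_{\rm lo}(\varphi)=O(\delta)$ on $\Phi$. It follows that $x_{\rm lo}=\alpha+O(\delta)$ at the bottlenecks.

The bins with $v_z\ge2\delta$ now satisfy the hypotheses of Lemma B.4 with $\tau=1-\alpha$ and $\kappa=O(\delta)$. So the value is
$$(1-\alpha)\Lambda_0\le O(\Gamma\delta)\Lambda_0\le\varepsilon\Lambda_0$$
for $C$ large enough. The theorem follows from Lemma B.1. ∎

## Appendix C. Proofs for Additive Approximation (Section 5)

### C.1 Proof of Lemma 5.1

Let $s$ be optimal in (2), and put $h=(s-\mu)/\Lambda$. Then $Nh=0$, $N(ph)=1$ and $\|h\|_\infty\le1/\Lambda$.

The interval $J=[\mu-\Lambda/2,\mu+\Lambda/2]$ lies in $[0,1]$, because $\Lambda\le\mu(1-\mu)$. For $v\in J$, define
$$x(v):=1+(v-\mu)h\in[1/2,3/2]^n.$$
We have $Nx(v)=1$ and $N(p\,x(v))=v$. So the bin $(x(v),v)$ has its residual in $\ker N$, and it has the same mass in every group.

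Put $d=\Lambda/(4(n+1))$ and cut $J$ into $n+1$ intervals of length $4d$. One of them has no risk in its interior. Its midpoint $u$ satisfies $|p_i-u|\ge2d$ for all $i$.

Take the bins $x(v)$ at the scores $u-d$, $u$, $u+d$ and $2\mu-u$, with weights $1/6$, $1/6$, $1/6$ and $1/2$. The weighted mean of these scores is $\mu$, so the bins sum to 1. The score has the same distribution in every group, so this assignment is fair.

Let $y=(p-u)x(u)/36\in\ker N$. Subtract $y/(p-u\mp d)$ from the bin at score $u\pm d$, and add $2y/(p-u)$ to the bin at score $u$. All residuals stay in $\ker N$, and their sum is unchanged.

Since $0<(p_i-u)/(p_i-u\mp d)\le2$, the entries we subtract are at most $1/12$. The original entries are at least $1/12$, so the bins remain nonnegative. The load of feature $i$ decreases by
$$\frac{x(u)_i}{36}\Big(\frac{p_i-u}{p_i-u-d}+\frac{p_i-u}{p_i-u+d}-2\Big)=\frac{x(u)_i}{36}\cdot\frac{2d^2}{(p_i-u)^2-d^2}\ge\frac{d^2}{36}.$$
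This is the claimed margin. The total residual is unchanged, so the new partial assignment is fair. ∎

### C.2 Proof of Theorem 5.1

By Lemma 3.1, every feasible solution of (3) is a fair assignment. If $\Lambda\le\varepsilon$, the constant score is feasible and is already within $\varepsilon$ of the optimum. So assume $\Lambda>\varepsilon$, and take any fair assignment, with value $V\le\Lambda$.

*Mixing.* Mix this assignment with the partial assignment of Lemma 5.1, giving the latter weight $\varepsilon/\Lambda$. The result is fair, and its value is at least $(1-\varepsilon/\Lambda)V\ge V-\varepsilon$. Its load is at most
$$1-\frac{\varepsilon\Lambda}{576(n+1)^2}\le1-\frac2M.$$

*Rounding.* Consider a bin $(x,v)$ of the mixture. Let $[\theta,\theta']\ni v$ be one of the intervals cut out by $0,1,p_1,\dots,p_n$. Its midpoint is a grid point because $M$ is even. So there is a grid point $v'\in(\theta,\theta')$, lying between $v$ and the midpoint, with $|v'-v|\le(\theta'-\theta)/M$. Replace the bin by
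$$\Big(\frac{p-v}{p-v'}\,x,\ \ v'\Big).$$
Its residual is unchanged.

No risk lies in $(\theta,\theta')$, so every ratio $(p_i-v)/(p_i-v')$ is nonnegative. If the score moves away from $p_i$, the ratio is at most 1. If the score moves toward $p_i$, then $|p_i-v'|\ge(\theta'-\theta)/2$, and the ratio is at most $1+2/M$.

After every bin has been rounded, the load is at most $(1-2/M)(1+2/M)\le1$. The total residual is unchanged, so fairness and the value are preserved. The completion uses only the scores $p_i\in\mathcal G$. It is therefore feasible for (3), with value at least $V-\varepsilon$. Taking the supremum over $V$ proves the theorem. ∎

### C.3 Proof of Proposition 5.1

If $\Lambda\le\varepsilon$, output the constant score. Otherwise, by Appendix C.2, it suffices to optimize over fair partial assignments whose scores are grid points interior to the intervals.

Call a nonzero vector of $\ker N$ *elementary* if its support is minimal. Such a vector has at most $k+1$ nonzero entries, so for fixed $k$ all of them can be listed in polynomial time, up to positive scaling. Every vector of $\ker N$ is a sum of elementary vectors that conform to its signs. Splitting each residual in this way preserves both the load and the total residual.

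We thus obtain a linear program with one variable for each elementary vector $e$ and each interior grid point $v$ such that $e/(p-v)\ge0$. It has $n$ load constraints and $k$ equations from (1). The dual constraint indexed by $(e,v)$ says that
$$\sum_i\frac{\lambda_ie_i}{p_i-v}$$
is at least a quantity that does not depend on $v$, where $\lambda\ge0$ are the multipliers of the load constraints.

On each interval where $e/(p-v)\ge0$, this sum is convex in $v$. Binary search on its successive differences therefore finds its minimum over the grid in $O(\log M)$ evaluations. This gives an exact separation oracle for the dual, whose constraints have size polynomial in the input size and $\log M$. From such an oracle, the ellipsoid method computes an optimal primal solution in polynomial time (Grötschel et al., 1988, Section 6.5). ∎
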